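# Randomization saves simple plans at most one exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker faces a finite Markov decision problem with partial observation and payoffs in $[0,1]$, and cares about his expected long-run average payoff. We show that every random automaton with $n$ states is matched, up to $\varepsilon$, by a deterministic automaton with $(nk/\alpha)^{O(n^2k^2)}\varepsilon^{-5}$ states. Here $k$ is the number of states of the world and $\alpha$ is the smallest positive probability in the environment. The environment may be interactive, and the bound does not depend on the probabilities that the automaton uses. In one example a fair coin saves exponentially many states relative to no randomization. In another, arbitrary probabilities save exponentially many states relative to a fair coin. Our bound shows that the two savings never compound into a doubly exponential one.

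*JEL classification:* C61; C44

*Keywords:* Dynamic decision-making; Randomization; Automata; Partial observation

## 1. Introduction

Kalai and Solan [12] observed that a decision-maker who must use a simple plan may strictly gain from randomization. They left open whether this gain can be bounded, and whether it survives once the random device is paid for. How large must a deterministic plan be in order to do as well as a simple random one?

This paper has two main conclusions. First, in every finite Markov decision problem (MDP) with partial observation, a single exponential increase in size recovers the payoff of a random plan up to $\varepsilon$ (Theorem 1). The bound depends on the size of the environment and on its smallest positive probability, but needs no assumption of ergodicity or noninteraction. Second, an exponential increase can be necessary, for two different reasons (Theorems 2 and 3). We do not determine the exact polynomial in the exponent.

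Before stating the results we recall what is known.

In hypothesis testing, Hellman and Cover [11] showed that the memory saved by randomization is unbounded as the problem varies. Hellman [10] showed that in each fixed problem it is at most a constant factor in the number of states; see [2] for a survey. Monte and Said [15] found changing environments in which the best symmetric rule is deterministic. All these models are noninteractive: actions affect neither the signals nor the state of the world.

For general MDPs with partial observation, Rosenberg et al. [17] proved that uniformly $\varepsilon$-optimal plans exist. Venel and Ziliotto [18] showed that randomization is not needed for this, and Chatterjee et al. [5] showed that a deterministic automaton can be $\varepsilon$-optimal for the long-run average payoff. The last result is the closest to ours. It implies that *some* deterministic automaton matches a given random one up to $\varepsilon$, but it gives no bound on its size. Indeed, the size of an $\varepsilon$-optimal automaton has no computable bound, because approximating the value is undecidable [14]. Asadi et al. [1] study when automata of a given size can reach a target with probability close to 1. Their automata use probabilities of many different orders of magnitude, and such automata are the main difficulty below.

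We use the model of [12]. There are finite sets of states of the world, of actions and of signals, and one state is initial. In each stage the state and the chosen action determine a payoff in $[0,1]$, and a joint distribution of the signal and the next state. We denote by $k\ge 2$ the number of states of the world, and by $\alpha$ the smallest positive probability in these joint distributions. The decision-maker observes only the signals.

An *automaton* has finitely many states, one of them initial, and two rules.

- The *action selection rule* assigns to each state a distribution over actions.
- The *transition rule* assigns to each state and signal a distribution over states.

The automaton is *deterministic* if all these distributions are degenerate. We write $\gamma_T(C)$ for the expected average payoff of the automaton $C$ in the first $T$ stages, and $\gamma(C)=\lim_T\gamma_T(C)$.

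**Example 1** (Waiting). The following MDP is due to Neyman [12, footnote 4], who takes $\alpha=1/2$. There are no signals, and the initial state is *Bad*. The action *Invest* turns *Bad* into *Good* with probability $\alpha\le 1/2$, and otherwise changes nothing. The action *Collect* leads from *Bad* to $t_0$ and from *Good* to $t_1$. Both $t_0$ and $t_1$ are absorbing, and the payoff is 1 in $t_1$ and 0 elsewhere.

A one-state automaton that collects with a small probability earns almost 1. A deterministic automaton with $n'$ states collects within $n'$ stages or never, so it earns at most $1-(1-\alpha)^{n'-1}$. Any general bound must therefore involve both $\alpha$ and a tolerance $\varepsilon$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider an MDP with partial observation as above, an automaton $C$ with $n$ states, and $\varepsilon\in(0,1)$. There is a deterministic automaton $D$ with at most*
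$$n'=(nk/\alpha)^{c\,n^2k^2}\,\varepsilon^{-5}$$
*states such that $\gamma(D)\ge\gamma(C)-\varepsilon$. Moreover, $\gamma_T(D)\ge\gamma(C)-\varepsilon-n'/T$ for every $T$.*

The bound depends neither on the numbers of actions and signals nor on the probabilities that $C$ uses. The next two theorems show that it cannot be made polynomial. The first uses a single environment.

**Theorem 2.** *There is an MDP with six states, three actions, no signals and $\alpha=1/2$ in which the following holds. For every $i\ge1$, some automaton with $2i+1$ states that only tosses a fair coin earns at least $1-3/i$. For every $\varepsilon\in(0,1/4]$, a deterministic automaton that earns at least $1-\varepsilon$ has at least $2^{1/(8\varepsilon)-2}$ states.*

**Theorem 3.** *For every $m\ge2$ there is an MDP with $2m+3$ states, $m+1$ actions, no signals and $\alpha=1/(10m^2)$ in which the following holds. One-state automata earn arbitrarily close to 1. If an automaton with $n$ states earns more than $1/m$, and all its positive probabilities are at least $2^{-\beta}$, where $\beta\geq 1$, then*
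$$\beta\,n^5(m+1)^5\ge 2^{m-7}.$$

Thus a fair coin can save a number of states that is exponential in $n$, at an accuracy of order $1/n$. Arbitrary probabilities can save, relative to a fair coin, a number of states that is exponential in $k$.

Theorem 3 also shows why Theorem 1 is not immediate. A natural way to remove randomization is to run $C$ until the play settles, fix the best outcome of its lotteries, and store this outcome with a clock. But good small automata may have to use doubly exponentially small probabilities, and the clock is then doubly exponential as well. Our proof shows that nearly all of this waiting can be cut out, even though the decision-maker does not see the state of the world.

## 2. Proof of Theorem 1 and Examples

All constants in $O(\cdot)$ are absolute, and logarithms are to base 2. For stochastic matrices, $\|M-M'\|$ denotes the largest total variation distance between corresponding rows. The distance between two products is at most the sum of the distances between their factors.

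The main step is the following statement. Its point is that $L$ does not depend on $p$.

**Proposition 1.** *Let $(M_f)_{f\in F}$ be finitely many stochastic matrices on a set $X$ of $N\ge2$ elements, with all positive entries at least $\alpha$. Let $p$ be a distribution on $F$, let $Q=\sum_f p_fM_f$, and let $Q^*=\lim_T\frac1T\sum_{t<T}Q^t$. For every $\delta\in(0,1)$ there is a random sequence $W=(f_1,\dots,f_t)$ of elements of $F$, of length at most $L=(N/\alpha)^{O(N^2)}\delta^{-2}$, such that*
$$\big\|\mathbf E[M_{f_1}\cdots M_{f_t}]-Q^*\big\|\le\delta .$$

**Proof of Theorem 1.** Let $X$ be the set of pairs consisting of a state of the world and a state of $C$. Thus $N=nk$. Let $x^0$ be the initial pair, and put $\delta=\varepsilon/4$.

An *instruction* $f$ is a deterministic action selection rule together with a deterministic transition rule on the states of $C$. It induces a stochastic matrix $M_f$ on $X$, whose positive entries are at least $\alpha$. Let $p$ be the distribution obtained by performing all the lotteries of $C$ independently, and let $F$ be its support. Playing $C$ amounts to drawing an independent instruction from $p$ in each stage.

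Let $r(x)$ be the expected stage payoff of $C$ at $x$, and let $V=Q^*r$. Then $\gamma(C)=V(x^0)$. The function $V$ is constant on each recurrent class of $Q$, and each such class is closed under every $M_f$.

A *round* consists of a copy of $W$, followed by $H=\lceil L/\delta\rceil$ independent instructions drawn from $p$. Its *score* is the average payoff in the last $H$ stages. Since $Q^*Q^t=Q^*$, the expected score from any $x$ is at least $V(x)-\delta$.

Concatenate $J=\lceil N/\delta^2\rceil$ independent rounds, and start at a recurrent $x$. Let $Z_i\in[0,1]$ be the expected score of round $i$, given the instructions of rounds $1,\dots,i$. The play stays in the class of $x$, so the expectation of $Z_i$ given the instructions of the earlier rounds is at least $V(x)-\delta$. Chebyshev's inequality for martingale differences gives
$$\mathbf P\Big(\frac1J\sum_iZ_i<V(x)-2\delta\Big)\le\frac1{4J\delta^2}<\frac1N .$$
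Hence one realization $\phi$ of the $J$ rounds has expected mean score at least $V(x)-2\delta$ from *every* recurrent $x$. The scored stages form a fraction at least $1-\delta$ of $\phi$. So the expected average payoff along $\phi$ is at least $V(x)-3\delta$.

The rows of $Q^*$ are supported on the recurrent states, and $Q^*V=V$. Therefore some realization $\phi_0$ of $W$ leads from $x^0$ to a random state $x$ with
$$\mathbf E\big[V(x)\mathbf 1\{x\text{ is recurrent}\}\big]\ge V(x^0)-\delta .$$
Let $D$ follow $\phi_0$ and then repeat $\phi$ forever. Each pass through $\phi$ yields an expected average payoff of at least $\gamma(C)-4\delta$. The automaton $D$ stores a state of $C$ and a position in $\phi_0\phi$, so it has at most
$$n\big(L+J(L+H)\big)=(N/\alpha)^{O(N^2)}\varepsilon^{-5}$$
states. The first $T$ stages consist of complete passes through $\phi$ and at most $n'$ other stages, which gives the bound on $\gamma_T(D)$. □

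**Proof of Proposition 1.** Let $M$ be the random matrix that equals $I$ with probability $1/2$ and $M_f$ with probability $p_f/2$. A *random letter* is the average of two independent copies of $M$, and a *letter* is one of its possible values. The positive entries of a letter are at least $\alpha/2$. The mean of a random letter is $P=(I+Q)/2$, and $P^T\to Q^*$.

A *word* is a finite sequence of letters, and a *random word* has independent random letters. Inside $\|\cdot\|$ a word stands for the product of its letters. A word *drives* a Markov chain on $X$, which uses the letter in position $t$ to move from time $t$ to time $t+1$.

Fix an integer $\ell\ge1$ and put $\lambda=2^{-\ell}$. Define the *cost* of a word $w$ by
$$\kappa(w)=\min_{w'}\big(\lambda|w'|+\|w-w'\|\big),$$
where $w'$ ranges over all words, including the empty one, and $|w'|$ is the length of $w'$. Then
$$\kappa(w)\le\min\{1,\lambda|w|\},\qquad \kappa(ww')\le\kappa(w)+\kappa(w'),\qquad \kappa(w)\le\kappa(w')+\|w-w'\| .$$
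Let $e(T)$ be the expected cost of a random word of length $T$. We will show that, for some $K=(N\ell/\alpha)^{O(N)}$,
$$e(T)\le K^N\lambda\quad\text{for all }T. \tag{1}$$

This implies the proposition. Since $\ell^{O(N^2)}\le N^{O(N^2)}2^{\ell/2}$, we can choose $\ell$ with $K^N\lambda\le\delta/2$ and $2^\ell\le(N/\alpha)^{O(N^2)}\delta^{-2}$. Take $T$ with $\|P^T-Q^*\|\le\delta/2$. Draw a random word $w$ of length $T$, and let $w'$ attain $\kappa(w)$. Then $|w'|\le2^\ell$ and $\|\mathbf Ew'-P^T\|\le\delta/2$. To obtain $W$, replace each letter of $w'$ by one of the two matrices it averages, chosen by an independent fair coin, and delete the copies of $I$.

We prove (1) by induction over the time scales of $P$. Step 1 defines these scales. Step 2 shows that a slow transition can almost only happen where the word contains a short and rare pattern. Step 3 shows that stretches without such patterns are interchangeable, and Step 4 cuts them out.

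*Step 1: Time scales.* In this step probabilities refer to the chain with matrix $P$. Let $X_0$ contain one state from each recurrent class, chosen to have the largest stationary probability in that class.

Suppose that $X_{j-1}\ne X$ has been defined. For $y,z\notin X_{j-1}$, let $G_j(y,z)$ be the expected number of visits to $z$, starting from $y$ and counting time 0, before the chain enters $X_{j-1}$. Let $x_j$ maximize $G_j(z,z)$, and put
$$\tau_j=G_j(x_j,x_j),\qquad X_j=X_{j-1}\cup\{x_j\}.$$
The construction ends with $X_h=X$ for some $h\le N-1$. Set $\tau_0=\infty$ and $\tau_{h+1}=1$, so that $\tau_0\ge\tau_1\ge\dots\ge\tau_{h+1}$. For $j\ge1$ put $d_j=\lceil2N\tau_j\rceil$.

A *$j$-excursion* is a path of positive length whose endpoints lie in $X_j$ and whose other states do not. It is a *crossing* if its endpoints differ.

**Lemma 1.** *Let $0\le j\le h$.*

*(i) The $j$-excursion from any $x\in X_j$ has expected length at most $N$, and is a crossing with probability at most $N/\tau_j$.*

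*(ii) From any state, the chain visits $X_j$ within $d_{j+1}$ steps with probability at least $1/2$. Given its endpoints, a $j$-excursion is longer than $\ell d_{j+1}$ with probability at most $\lambda$.*

*Proof.* (i) Let $i$ be the least index with $x\in X_i$. For $z\notin X_i$, let $\nu(z)$ be the expected number of visits to $z$ during the $i$-excursion from $x$. We claim that $\nu(z)\le1$. If $i=0$, then $\nu(z)$ is either zero or the ratio of the stationary probabilities of $z$ and $x$. If $i\ge1$, then
$$\tau_i\nu(z)=G_i(x,z)\le G_i(z,z)\le\tau_i .$$
So the $i$-excursion has expected length at most $N$, and the $j$-excursion is an initial part of it.

The $j$-excursion ends in $X_i\setminus\{x\}$ with probability at most $1/\tau_i$. If it ends at $x_l$, where $i<l\le j$, then the $i$-excursion goes on to make at least $\tau_l$ visits to $x_l$ on average. This event therefore has probability at most $\nu(x_l)/\tau_l\le1/\tau_j$. Summing gives (i).

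(ii) The chain conditioned on the point at which it next enters $X_j$ is again a Markov chain. This conditioning does not change the expected number of visits to $z\notin X_j$ starting from $z$, which is at most $\tau_{j+1}$. Hence from any point, with or without the conditioning, the expected time until the next visit to $X_j$ is at most $1+(N-1)\tau_{j+1}\le d_{j+1}/2$. Apply Markov's inequality, once for the first claim and $\ell$ times for the second. □

From now on $j\in\{0,\dots,h\}$ is fixed, and "crossing" refers to this $j$.

*Step 2: Patterns.* A crossing can be extremely long, but we can summarize it by at most $N$ of its steps. A *pattern* consists of the following.

- Two distinct states $x,y\in X_j$ and a set $U\subseteq X\setminus X_j$.
- A map $g:U\cup\{x\}\to U\cup\{y\}$ whose iteration leads every state to $y$.
- Distinct positions $t_z$, for $z\in U\cup\{x\}$, such that for each $x_i\in U$ there is $z\in\{x\}\cup(U\cap X_{i-1})$ with $0<t_{x_i}-t_z\le\ell d_i$.

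The pattern *occurs* in a word if, for each $z\in U\cup\{x\}$, the letter in position $t_z$ has a positive $(z,g(z))$ entry. Let $\operatorname{pat}(w)$ be the number of patterns that occur in $w$. All the positions of a pattern lie within $(N-1)\ell d_{j+1}$ of $t_x$.

Consider a crossing from $x$ to $y$ that starts at time $t_x$. For $i=j,\dots,h$ we *select* some of its $i$-excursions. At level $j$ we select the whole crossing and set $U=\emptyset$. We pass from level $i-1$ to level $i$ as follows. If no selected excursion visits $x_i$, nothing changes. Otherwise:

1. Add $x_i$ to $U$, and let $t_{x_i}$ be the last time at which a selected excursion visits $x_i$.
2. Truncate each selected excursion that visits $x_i$ at its first visit there.
3. Select also the $i$-excursion that starts at time $t_{x_i}$.

Call the crossing *prompt* if, for every $i$, the excursions selected at level $i$ have length at most $\ell d_{i+1}$.

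At each level there is one selected excursion for each $z\in U\cup\{x\}$, and it starts from $z$ at time $t_z$. By induction on the level, it ends either at $y$, or at some $z'\in U$ no later than time $t_{z'}$. At level $h$ the selected excursions are single steps $z\to g(z)$. The times $t_z$ increase along $g$, so $g$ leads every state to $y$. Moreover, $t_{x_i}$ lies inside an excursion selected at level $i-1$. Consequently, *the steps extracted from a prompt crossing form a pattern*.

Define two more functions of a word $w$.

- $\operatorname{leak}(w)$ is the probability that the chain driven by $w$ visits two different states of $X_j$, maximized over the initial state.
- $\operatorname{slow}(w)$ is the sum, over all crossings that are not prompt and all positions at which they fit inside $w$, of the product of the letter entries along the crossing.

**Lemma 2.** *(i) If $\operatorname{pat}(w)=0$, then $\operatorname{leak}(w)\le\operatorname{slow}(w)$.*

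*(ii) For some $K_1=(N\ell/\alpha)^{O(N)}$, a random word $w$ of length $T$ satisfies*
$$\mathbf E\operatorname{slow}(w)\le N^4\lambda T/\tau_j,\qquad \mathbf E\operatorname{pat}(w)\le K_1T/\tau_j .$$

*Proof.* A chain that visits two states of $X_j$ makes a crossing. If no pattern occurs, every prompt crossing has probability zero. This proves (i).

Which excursions are selected at level $i$ depends only on the sequence of states of $X_i$ that the crossing visits. Given this sequence, the $i$-excursions under $P$ are independent and conditioned only on their endpoints. There are at most $N$ levels, with at most $N$ selected excursions in each. So by Lemma 1(ii), a crossing fails to be prompt with conditional probability at most $N^2\lambda$. Lemma 1(i) and a sum over the starting state and position give the first inequality in (ii).

For the second we use the matrix-tree theorem and the formula for hitting probabilities derived from it ([4] and [6, Chapter 6, §3]). Put $Y=X\setminus X_j$. For $B\subseteq Y$, call a map $g:B\to X$ *acyclic* if its iteration leads every state out of $B$, and give it the weight $\prod_{z\in B}P(z,g(z))$. The two facts are these.

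- The total weight $\Delta(B)$ of the acyclic maps on $B$ is the principal minor of $I-P$ indexed by $B$.
- The probability $\pi(z,y)$ that the chain started at $z\in Y$ enters $X_j$ at $y$ is the total weight of the acyclic maps on $Y$ that lead $z$ to $y$, divided by $\Delta(Y)$.

Let $x_i$ be the element of $B$ with the least index. By Cramer's rule, $\Delta(B\setminus\{x_i\})/\Delta(B)$ is the expected number of visits to $x_i$, starting there, before the chain leaves $B$. It is at most $\tau_i$, with equality when $B=X\setminus X_{i-1}$. Hence $\Delta(Y)=\prod_{x_i\in Y}\tau_i^{-1}$ and $\Delta(Y\setminus U)\ge\prod_{x_i\in Y\setminus U}\tau_i^{-1}$, so that
$$\prod_{x_i\in U}\tau_i\le\frac{\Delta(Y\setminus U)}{\Delta(Y)} .$$

Fix $x$, $y$ and $U$, and let $g$ range over the maps allowed in a pattern. Joining the restriction of $g$ to $U$ with any acyclic map on $Y\setminus U$ gives an acyclic map on $Y$ that leads all of $U$ to $y$. Different pairs give different maps. Therefore, with $\pi(y,y)=1$,
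$$\sum_g P(x,g(x))\prod_{x_i\in U}\tau_iP(x_i,g(x_i))\le\sum_{z\in U\cup\{y\}}P(x,z)\pi(z,y). \tag{2}$$
The right side is at most the probability that the $j$-excursion from $x$ ends at $y$. By Lemma 1(i), its sum over all $x\neq y$ is at most $N^2/\tau_j$.

A random letter has a positive $(z,z')$ entry with probability at most $2P(z,z')/\alpha$. There are at most $T$ choices of $t_x$. Taking the states of $U$ in order of index, there are then at most $N\ell d_i\le3N^2\ell\tau_i$ choices of $t_{x_i}$. Summing over the at most $2^N$ sets $U$ and using (2), we get
$$\mathbf E\operatorname{pat}(w)\le T\cdot2^N(2/\alpha)^N(3N^2\ell)^N\cdot N^2/\tau_j . \qquad\square$$

*Step 3: Merging.* Let $w$ drive two independent chains. Let $\operatorname{miss}(w)$ be the probability that they are never in $X_j$ at the same time, maximized over the two initial states. This also bounds the probability that a single chain avoids $X_j$. Extending $w$ at either end does not increase $\operatorname{miss}(w)$.

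**Lemma 3.** *(i) For all words $v,u,u',v'$,*
$$\|vuv'-vu'v'\|\le\operatorname{miss}(v)+\operatorname{miss}(v')+\operatorname{leak}(vuv')+\operatorname{leak}(vu'v').$$

*(ii) If $\tau_j\ge Nd_{j+1}$, then a random word $w$ of length $b_0=2^{8N+4}\ell d_{j+1}$ has $\mathbf E\operatorname{miss}(w)\le N^2\lambda$.*

*Proof.* (i) Start the two chains at the same state and move them together through $v$. Then move them independently until they coincide at some time during $v'$, and together from then on.

Except with probability $\operatorname{miss}(v)$, they visit some $x\in X_j$ during $v$. Except with probability $\operatorname{miss}(v')$, they either coincide or are simultaneously in $X_j$ during $v'$. In the latter case both are at $x$, unless one of them has visited two states of $X_j$. This proves (i).

(ii) Write $d=d_{j+1}$. We first bound return probabilities, by an argument in the spirit of Bloomfield's inequality for renewal sequences [3]. Fix $x\in X_j$. Let $R$ be the length of the $j$-excursion from $x$ if it returns to $x$, and $R=\infty$ otherwise. By Lemma 1(i),
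$$\sum_{i=1}^d\mathbf P(R>i)\le N-1+dN/\tau_j\le N .$$
Each term is at most $1/2$, because $P(x,x)\ge1/2$.

Attach to each time $s$ an independent excursion from $x$, with value $R_s$, which the chain follows if it is at $x$ at time $s$. If $R_s\le t-s$ for all $s<t$, then the chain started at $x$ is at $x$ at time $t$. Since $1-a\ge4^{-a}$ on $[0,1/2]$, for $t\le d$ we obtain
$$P^t(x,x)\ge\prod_{i=1}^t\big(1-\mathbf P(R>i)\big)\ge4^{-N}.$$
By Lemma 1(ii), $P^d(z,X_j)\ge4^{-N}/2$ for every $z\in X$.

Next consider two chains driven by the same random word, and average over the word. The pair is a Markov chain. Because a random letter averages two independent matrices, a step from $(z,z')$ to $(Z,Z')$ is an equal mixture of two couplings of $P(z,\cdot)$ and $P(z',\cdot)$, one of which is the independent coupling. We claim that for every $\varphi\ge0$,
$$\mathbf E\big[\varphi(Z)^2\varphi(Z')^2\big]\ge P\varphi(z)^2\,P\varphi(z')^2 . \tag{3}$$
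This is a form of reverse hypercontractivity [16], and it has a short proof. We may assume that the right side is positive. Rescale $\varphi(Z)$ and $\varphi(Z')$ to variables $\zeta,\zeta'$ with mean 1, and let $\sigma,\sigma'$ be their standard deviations. Under independence,
$$\mathbf E[(\zeta\zeta')^2]=(1+\sigma^2)(1+\sigma'^2)\ge1+2\sigma\sigma' .$$
Under any coupling,
$$\mathbf E[(\zeta\zeta')^2]\ge2\mathbf E[\zeta\zeta']-1\ge1-2\sigma\sigma' .$$
Averaging the two gives (3).

Apply (3) successively to $\varphi=P^s\mathbf 1_{X_j}$, for $s=0,\dots,d-1$. It follows that from any pair, both chains are in $X_j$ after $d$ steps with probability at least $(4^{-N}/2)^4=2^{-8N-4}$. The probability that this fails $2^{8N+4}\ell$ times in a row is at most $\lambda$. Now sum over the $N^2$ initial pairs. □

*Step 4: Cutting.* We prove by downward induction on $j$ that
$$e(T)\le K^{h+1-j}\lambda\,(1+T/\tau_j)\quad\text{for all }T. \tag{4}$$
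For $j=h+1$ this holds because $e(T)\le\lambda T$. For $j=0$ it gives (1).

Assume (4) for $j+1$, and write $\lambda'=K^{h-j}\lambda$. If $\tau_j<Nd_{j+1}$, then $\tau_j\le3N^2\tau_{j+1}$, and (4) follows as soon as $K\ge3N^2$. So assume that $\tau_j\ge Nd_{j+1}$.

A *block* is a word of length $b=(N+1)(b_0+1)$. Every pattern lies within two consecutive blocks. Put
$$\bar e=\max_{t\le b}e(t),\qquad \rho=(N+1)\bar e+(N+N^2)\lambda,\qquad \xi(B)=\kappa(B)+\operatorname{miss}(B).$$
Since $b/\tau_{j+1}\le2^{O(N)}\ell$, the induction hypothesis gives $\bar e,\rho\le2^{O(N)}\ell\lambda'$.

Conditioning on the occurrence of a given pattern affects at most $N$ letters. These split a random block $B$ into at most $N+1$ random words, one of which has length at least $b_0$. By the subadditivity of $\kappa$ and Lemma 3(ii), the expectation of $\xi(B)$ is at most $\rho$, with or without such conditioning. Let $B'$ and $B''$ be independent random blocks, and let $B$ be one of them or independent of both. Summing over patterns gives
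$$\mathbf E\big[(\xi(B)+2\rho)\operatorname{pat}(B'B'')\big]\le3\rho\cdot2bK_1/\tau_j . \tag{5}$$

Let $w=B_1\cdots B_J$ be a random word of $J$ blocks. Let $\Gamma$ be a further independent random block, and write $\mathbf E_\Gamma$ for expectation over $\Gamma$ alone. For $1<i<J$ put
$$\mu_i=\operatorname{pat}(B_{i-1}B_i)+\operatorname{pat}(B_iB_{i+1})+4\,\mathbf E_\Gamma\big[\operatorname{pat}(B_i\Gamma)+\operatorname{pat}(\Gamma B_i)\big].$$
*Mark* $B_1$, $B_J$, and each $B_i$ with $\mu_i\ge1$. *Keep* the marked blocks and their neighbors.

Let $u$ be a maximal stretch of blocks that are not kept. It is preceded and followed by blocks $v$ and $v'$ that are kept but unmarked. Each of these has a marked neighbor on its other side, so the words $vuv'$ that arise from different stretches are disjoint. Also $\operatorname{pat}(vuv')=0$, and so $\operatorname{leak}(vuv')\le\operatorname{slow}(vuv')$.

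Since $v$ and $v'$ are unmarked, the event $\operatorname{pat}(v\Gamma)=\operatorname{pat}(\Gamma v')=0$ has probability at least $1/2$. Hence some realization $u'$ of $\Gamma$ in this event satisfies
$$\xi(u')+\operatorname{slow}(vu')+\operatorname{slow}(u'v')\le2\rho+2\,\mathbf E_\Gamma\big[\operatorname{slow}(v\Gamma)+\operatorname{slow}(\Gamma v')\big].$$
Suppose that the chain driven by $vu'v'$ visits $X_j$ during $u'$, and visits two states of $X_j$ overall. Then it visits two such states during $vu'$ or during $u'v'$. By Lemma 2(i),
$$\operatorname{leak}(vu'v')\le\operatorname{miss}(u')+\operatorname{slow}(vu')+\operatorname{slow}(u'v').$$

Replace each stretch $u$ by its block $u'$. Lemma 3(i) and the properties of $\kappa$ give
$$\kappa(w)\le\sum_{B_i\text{ kept}}\big(\xi(B_i)+2\rho\big)+\operatorname{slow}(w)+2\sum_{i=1}^J\mathbf E_\Gamma\big[\operatorname{slow}(B_i\Gamma)+\operatorname{slow}(\Gamma B_i)\big].$$

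We now take expectations. The blocks $B_1$, $B_J$ and their neighbors contribute at most $12\rho$ to the first sum. For $1<i<J$, the indicator that $B_i$ is marked is at most $\mu_i$, and each mark keeps three blocks. By (5), these blocks contribute at most $J\cdot3\cdot10\cdot6\rho bK_1/\tau_j$. By Lemma 2(ii), the remaining terms contribute at most $9JbN^4\lambda/\tau_j$. An incomplete last block adds at most $\bar e$. Thus for every $T$,
$$e(T)\le\bar e+12\rho+\big(180\rho K_1+9N^4\lambda\big)\,T/\tau_j .$$
This gives (4) for a suitable $K=(N\ell/\alpha)^{O(N)}$ that does not depend on $j$, and completes the proof of Proposition 1. □

We turn to the lower bounds. In both examples there are no signals, $t_0$ and $t_1$ are absorbing, and the payoff is 1 in $t_1$ and 0 elsewhere.

**Example 2** (Rare success; proof of Theorem 2). We insert into Example 1 a race between two exponentially unlikely events, a device used by Gimbert and Oualhadj [7] for probabilistic automata. The initial state is *Early*. The transitions are as follows, where "or" denotes a fair lottery.

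| | *Invest* | *Check* | *Collect* |
|---|---|---|---|
| *Early* | *Early* or *Ripe* | $t_0$ | $t_0$ |
| *Ripe* | *Ripe* or *Late* | *Good* | $t_0$ |
| *Late* | *Late* | *Early* | $t_0$ |
| *Good* | *Good* | *Good* | $t_1$ |

A *trial of length $i$* consists of $i$ investments followed by a check. From *Early* it leads to $t_0$ with probability $2^{-i}$, to *Good* with probability $i2^{-i}$, and otherwise back to *Early*.

Consider the automaton that repeats trials of length $i$ and tosses a coin after each investment. If all $i$ tosses of a trial are heads, it collects instead of checking. It needs $2i-1$ states for investing and two more for checking and collecting. With $q=2^{-i}$, it earns
$$\frac{(1-q)iq}{(1-q)iq+(1-q)q+q}\ge\frac{i}{i+3}\ge1-\frac3i .$$

Now let a deterministic automaton with $n'$ states earn at least $1-\varepsilon$, where $\varepsilon\le1/4$. It collects within $n'$ stages, so it makes at most $n'$ trials before collecting. These trials lead to $t_0$ with total probability at most $\varepsilon$. Hence those of length at most $1/(4\varepsilon)$ lead to *Good* with total probability at most $1/4$, and the longer ones must supply at least $1/2$. A longer trial supplies at most $i2^{-i}\le2^{1-i/2}\le2^{1-1/(8\varepsilon)}$. Therefore $n'\ge2^{1/(8\varepsilon)-2}$. □

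**Example 3** (Nested waiting; proof of Theorem 3). The actions are $0,1,\dots,m$. Besides an initial state, $t_0$ and $t_1$, there are states $(j,\textit{ready})$ and $(j,\textit{unready})$ for $j=1,\dots,m$. Put $\theta=1/(10m^2)$. From the initial state every action leads to $(j,\textit{unready})$, with $j$ uniform. Given $j$, the actions work as follows.

- Action $j-1$ makes the state *ready*, and smaller actions change nothing.
- In the *unready* state, an action $a\ge j$ leads to $t_0$.
- In the *ready* state, an action $a$ with $j\le a<m$ makes the state *unready*.
- In the *ready* state, action $m$ leads to $t_1$ with probability $\theta$. Otherwise it leads to $(j',\textit{unready})$ with a fresh uniform $j'$.

From the second stage on, cut the sequence of actions into *runs* after each action $m$. Cut each run into *$j$-segments* after each action $a\ge j$. Thus a run is a single $m$-segment, and the $0$-segments are single stages. For $j\ge1$, a $j$-segment is *faulty* if it contains no action $j-1$, that is, if it is a single $(j-1)$-segment. A run leads to $t_0$ exactly when it has a faulty $j$-segment for the hidden $j$.

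*One state suffices.* Fix $\delta\in(0,1)$, and define $u_m=1$ and $u_{j-1}=u_j^2/\delta$. In each stage independently, choose an action that is at least $j$ with probability $u_j/u_0$. A run has $u_j$ $j$-segments on average, each of which is faulty with probability $u_j/u_{j-1}$. By Wald's identity it leads to $t_0$ with probability at most $\delta$. It leads to $t_1$ with probability at least $(1-\delta)\theta$. So the payoff tends to 1 as $\delta\to0$.

*The lower bound.* Take an automaton as in Theorem 3 that earns more than $1/m$. The pairs (state of the automaton, action taken) form a Markov chain on $\Lambda=n(m+1)$ points. Its positive transition probabilities are at least $2^{-2\beta}$.

Say that a run *fails* if it is infinite or has a faulty $j$-segment for some $j$. Suppose that from every starting pair a run fails with probability at least $1/10$. Then each run ends all chance of reaching $t_1$ with probability at least $1/(10m)$, so the payoff is at most $10m\theta=1/m$. Hence from some pair the run fails with probability less than $1/10$. We consider this run.

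Call a pair *bad* if, with probability above $1/2$, a run started there is infinite or has a faulty segment that begins after its first stage. Call it *good* otherwise. Our run meets a bad pair with probability at most $1/5$. Stop it at the first bad pair, and count only the segments completed before that stage.

A counted segment ends at a good pair. So after a counted faulty $j$-segment, another one follows with probability at most $1/2$. Thus, for each $j$, the expected number of counted faulty $j$-segments is at most $1/5$.

For a set $Z$ of good pairs, let $U_j(Z)$ be the expected number of counted $j$-segments that use only pairs in $Z$. From every good pair, a run can end within $\Lambda$ stages. Consequently
$$U_0(Z)\le\Lambda2^{2\beta\Lambda}\le2^{3\beta\Lambda}. \tag{6}$$

Let $Z_0$ be the set of all good pairs. Then $U_m(Z_0)\ge7/10$. A segment that is not faulty splits into at least two segments of the next lower level, so $U_{j-1}(Z_0)\ge2U_j(Z_0)-1/5$. Hence
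$$U_{m-i}(Z_0)\ge2^{i-1}\qquad(0\le i\le m). \tag{7}$$

We claim that if $j\ge1$ and $U=U_j(Z)>0$, then one of the following holds:

(a) $U_{j-1}(Z)\ge(U/2\Lambda)^2$;

(b) $U_{j-1}(Z')\ge U/2$ for some $Z'\subset Z$ with $|Z'|\le|Z|/2$.

Call a $(j-1)$-segment *opening* if it begins a $j$-segment, and *closing* if it ends one. Fix $s\in Z$. Let $\mu$ be the expected number of $(j-1)$-segments that reach $s$ before the run is stopped, using only pairs in $Z$. Let $\mu'$ count only the opening ones among them. Let $\nu$ be the probability that, from $s$, the current $(j-1)$-segment is completed within $Z$. Let $\nu'$ be the probability that it is so completed and is closing.

Apply the Markov property at the first visit of a segment to $s$. In expectation there are $\mu\nu$ counted $(j-1)$-segments in $Z$ that visit $s$. Of these, $\mu'\nu$ are opening, $\mu\nu'$ are closing, and $\mu'\nu'$ are both. The last are faulty $j$-segments, so $\mu'\nu'\le1$, and
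$$(\mu'\nu)(\mu\nu')\le\mu\nu\le U_{j-1}(Z).$$
If both factors on the left are at least $U/2\Lambda$ for some $s$, then (a) holds. Otherwise one of the two factors, say the first, is below $U/2\Lambda$ for at least half of the pairs $s\in Z$. Remove these pairs to obtain $Z'$. In expectation there are at least $U$ counted opening segments in $Z$, and at most $U/2$ of them visit a removed pair. So (b) holds, and the claim is proved.

Put $i=\lceil3\log\Lambda\rceil+4$. If $m<i$, then $2^{m-5}<\Lambda^3$ and there is nothing to prove. Otherwise apply the claim repeatedly, from $j=m-i$ and $Z=Z_0$ down to $j=0$, and follow the quantity
$$\Phi=\log U_j(Z)-2\log(2\Lambda)-\log|Z| .$$
By (7), initially $\Phi\ge1$. Case (a) at least doubles $\Phi$. Case (b) does not decrease it, and occurs at most $\log\Lambda$ times. So in the end
$$\log U_0(Z)\ge2^{m-i-\log\Lambda}\ge2^{m-5}/\Lambda^4 .$$
Together with (6), this gives $\beta\Lambda^5\ge2^{m-7}$. □

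## 3. Interpretation and discussion

1. *On memory and patience.* By Kuhn's theorem [13], a random plan is a mixture of deterministic ones. As Kalai and Solan explain, the deterministic plans in this mixture need not be simple. Theorem 1 bounds how complex a deterministic substitute must be, and also how long it takes to pay off. A payoff that $n$ states attain in the long run can be attained, up to $2\varepsilon$, within $n'/\varepsilon$ stages. Any longer waiting by a simple plan only makes up for its inability to count.

2. *On the role of simplicity.* Proposition 1 concerns products of independent, identically distributed matrices. No computable bound of this kind holds for arbitrary products, since it would allow one to approximate the maximal acceptance probability of a probabilistic automaton, which is impossible [14]. So the time bound is a property of simple plans, and not of plans in general.

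3. *The cost of randomization.* Whether randomization is worth its cost depends on what the device must do. Suppose that each state costs $\eta$ per stage, and that each coin toss has a fixed price. The automaton of Example 2 tosses finitely many coins almost surely, so its tosses cost nothing in the long run. Its best net payoff is $1-O(\sqrt\eta)$ as $\eta\to0$, whereas every deterministic automaton falls short of 1 by at least a constant times $1/\log(1/\eta)$.

   In Example 3, suppose instead that a device producing a probability $2^{-\beta}$ is as costly as $\beta$ states. Then every automaton that earns more than $1/m$ has a cost exponential in $m$. The one-state plan looks simple only because its complexity sits in the device.

4. *Several decision-makers.* The proof of Theorem 1 also covers a team with a common payoff, whose members have their own signals and automata. Take $n$ to be the product of the sizes of these automata, and define $\alpha$ from the joint distribution of the next state and all signals. An instruction then lists the rules of all members, and each member keeps his own copy of the position in $\phi_0\phi$. Opposed interests are different. No deterministic plan guarantees the value of matching pennies, and in zero-sum stochastic games doubly exponentially small probabilities can be unavoidable [9]; see also [8].

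5. *Open problems.*

   (a) The exponent in Theorem 1 is $O(n^2k^2\log(nk/\alpha))$, while the exponents in our lower bounds are linear in $n$ and in $k$. Can the square be removed?

   (b) In Theorem 3 the environment grows with $m$. Can arbitrary probabilities save exponentially many states over a fair coin in one fixed environment?
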